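# Alternating Projection with One or Two Diffraction Patterns: Elementary Proofs of the Spectral Gap and of Geometric Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fannjiang and Liu proved that the parallel, real-constrained and serial forms of alternating projection (AP) converge locally and geometrically for phase retrieval with one or two coded diffraction patterns, at a rate set by a spectral gap. We give a short proof from first principles, including the existence of the gap.

The gap was previously derived from an irreducibility theorem for multivariate polynomials. Here it follows from the fact that a matrix of rank two has no invertible triangular $3\times3$ submatrix. Convergence follows from one identity between complex numbers. The rates are unchanged and the basin of attraction becomes explicit. Almost every choice of masks works simultaneously for all objects with at least three nonzero pixels, in any dimension. We also give a short proof of the error bound for the null initialization.

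## 1. Introduction

In coherent diffractive imaging a detector records the intensity of a wave field and loses its phase. Recovering the object $x_0$ amounts to solving
$$|A^*x|=b,\qquad x\in\mathcal X,$$
where $A^*\in\mathbb C^{N\times n}$ models the propagation, $b=|A^*x_0|$ is the vector of componentwise moduli, and $\mathcal X\subseteq\mathbb C^n$ encodes prior knowledge. The classical method of Gerchberg and Saxton [13] and Fienup [12] projects alternately onto $\{y:|y|=b\}$ and onto $A^*\mathcal X$.

The main result of Chen, Fannjiang and Liu [5] is that this iteration converges geometrically near $x_0$, up to a global phase, under a spectral gap condition. They treat the Parallel AP (PAP), the Real-constrained AP (RAP) and the Serial AP (SAP). For coded diffraction patterns they import the gap from [4]. They also propose a starting point, the null initialization, and bound its error for Gaussian measurements.

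Our purpose is to prove these results by simpler means:

1. the three convergence theorems [5, Theorems 5.6, 6.3, 7.3], which are Theorems 4.4, 5.3 and 6.2 below, together with the gap conditions they require (Propositions 4.2, 5.1 and 6.1);
2. the error bound for the null initialization [5, Theorem 2.1], which is contained in Theorem 2.1 below.

Numbers of statements in [5] refer to its arXiv version. Part 1 uses only elementary linear algebra and the inversion of the discrete Fourier transform.

### 1.1. Set-up

Throughout, $0\ne x_0\in\mathcal X$, the rows of $A^*$ are $a_j^*$, and $\odot$ is the componentwise product. We put $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$, applied componentwise. The space $\mathbb C^n$ carries the real inner product $\langle u,v\rangle=\Re(u^*v)$. The error of an estimate $x$ is
$$\operatorname{err}(x)=\min_{|\alpha|=1}\|\alpha x-x_0\|.$$
A minimizing $\alpha$ makes $x_0^*(\alpha x)\ge0$. For that $\alpha$,
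$$\alpha x-x_0\in H:=\{u\in\mathbb C^n:\ x_0^*u\in\mathbb R\}=\{ix_0\}^\perp. \tag{1.1}$$

For coded diffraction patterns, objects are arrays on $\mathcal M=\prod_{l=1}^d\{0,\dots,M_l\}$, with $d\ge1$ and $n=|\mathcal M|$. A mask is an array $\mu=e^{i\phi}$ on $\mathcal M$. It defines the isometry
$$(A_\mu^*x)(\xi)=|\mathcal L|^{-1/2}\sum_{p\in\mathcal M}\mu(p)x(p)e^{-2\pi i\,p\cdot\xi},\qquad \xi\in\mathcal L=\prod_{l=1}^d\Big\{0,\tfrac1{2M_l+1},\dots,\tfrac{2M_l}{2M_l+1}\Big\}.$$
The measurement schemes of [5] are the following.

**One-pattern case:** $A^*=A_\mu^*$, and $\mathcal X=\mathbb R^n$ or $\mathbb R^n_+$.

**Two-pattern case:** $A=2^{-1/2}[A_{\mu_1},A_{\mu_2}]$, and $\mathcal X=\mathbb C^n$.

All mask phases are independent, continuously distributed random variables. In particular, $b$ almost surely has no zero entry.

In [4, 5] the convex hull of the support of $x_0$ is required to have dimension at least two. We need only the weaker condition that $x_0$ has at least three nonzero pixels.

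### 1.2. Other literature

*The spectral gap.* Chen and Fannjiang [4] reduce the gap to a uniqueness statement for Fourier phases. That statement rests on the almost sure irreducibility of the $z$-transform of the masked object [10, Theorem 2], which is proved with tools from algebraic geometry. Liu [17] later treated the real-valued case, and [11] surveys the subject.

Our main saving is to replace this chain by Proposition 4.1. Its two ingredients are known. The link between phase retrieval and Hermitian matrices of rank at most two is standard; see [1]. Bounding the rank by the outermost nonzero diagonal is the argument of Cubitt, Montanaro and Winter [8, Proposition 10], and related ideas have been used to design measurements in [3, 15]. The observation here is that an oversampled coded pattern already imposes a linear equation on each diagonal. We have not found this application in the literature.

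*Convergence given the gap.* In [5], PAP and RAP are handled through a Hessian, an integral mean value formula and the continuity of a variable spectral gap. The shortest earlier route known to us is a first-order expansion with an unspecified remainder, used in [4] and for SAP in [5]. The linear map $T$ below and the use of (1.1) come from those papers.

We replace differentiation by the identity (3.5). Compared with the first-order expansion, this saves little space, but the resulting inequality is explicit and holds at every point. Waldspurger [20, Lemma 3.2] uses a different pointwise inequality for the phase function to treat Gaussian measurements. General local theories of nonconvex AP are developed in [16, 18].

*The null initialization.* The proof in [5, 6] uses a truncation, two quantile estimates and Bernstein's inequality, along with a bound on a least singular value. We use interlacing, Rényi's representation of exponential order statistics [19], and Edelman's method for the least Wishart eigenvalue [9], [7, Lemma 3.4].

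Section 2 states the bound for the null initialization, which is proved in Appendix A and is not used elsewhere. Section 3 contains the basic inequality for AP. Sections 4, 5 and 6 prove the gap and the convergence for PAP, RAP and SAP.

## 2. The null initialization

Let $I$ index the $m$ smallest entries of $b$, and let $A_I^*$ consist of the corresponding rows of $A^*$. The null vector $x_{\rm null}$ minimizes $\|A_I^*x\|$ over $x\in\mathbb C^n$ with $\|x\|=\|x_0\|$. Its error is measured by
$$\Delta:=\|x_0x_0^*-x_{\rm null}x_{\rm null}^*\|_F^2=2\|x_0\|^4-2|x_0^*x_{\rm null}|^2 .$$

**Theorem 2.1.** *Let $A\in\mathbb C^{n\times N}$ have i.i.d. standard complex Gaussian entries, and suppose $\sigma=m/N<1$ and $\nu=n/m<1$. There are absolute constants $c_0,c>0$ such that the following hold.*

*(i) With probability at least $1-2e^{-c_0(m-n)}$,*
$$\Delta\le\frac{4\sigma\,\|x_0\|^4}{(1-\sqrt\nu)^2}. \tag{2.1}$$

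*(ii) For $\epsilon\in(0,1)$, $\delta>0$ and $t\in(0,\nu^{-1/2}-1)$,*
$$\Delta\le\Big(\frac{2+t}{1-\epsilon}\,\sigma+\epsilon\big(\delta-2\ln(1-\sigma)\big)\Big)\frac{2\|x_0\|^4}{(1-(1+t)\sqrt\nu)^2} \tag{2.2}$$
*with probability at least*
$$1-2\exp\big(-N\delta^2e^{-\delta}(1-\sigma)^2/2\big)-\exp\big(-2\lfloor m\epsilon\rfloor^2/N\big)-Q,$$
*where*
$$Q=2\exp\Big\{-c\min\Big[\frac{e^2t^2}{16}(\ln\sigma^{-1})^2\frac{m^2}N,\ \frac{et}4\,m\ln\sigma^{-1}\Big]\Big\}.$$

**Remark 2.2.** Part (ii) is [5, Theorem 2.1], where this value of $Q$ is asserted for $\sigma\ll1$. It is a consequence of part (i), which has no free parameters.

## 3. AP

From now on $A^*$ is isometric. PAP iterates the map
$$\mathcal F(x)=A\big(b\odot\operatorname{sgn}(A^*x)\big).$$
RAP iterates $x\mapsto[\mathcal F(x)]_{\mathcal X}$, where $[\,\cdot\,]_{\mathcal X}$ is the nearest-point projection onto $\mathcal X$. SAP iterates $\mathcal F_2\circ\mathcal F_1$, where $\mathcal F_l$ is the map $\mathcal F$ for an isometry $A_l^*$ and the data $|A_l^*x_0|$.

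Let $B=A\operatorname{diag}(\operatorname{sgn}(A^*x_0))$. Then $B^*$ is isometric, $B^*x_0=b$ and $Bb=x_0$. Put
$$J=\{j:b_j>0\},\qquad Th=iB\big(\mathbf 1_J\odot\Im(B^*h)\big),\qquad K=2\max_{j\in J}\frac{\|a_j\|}{b_j}.$$
The real-linear map $T$ satisfies
$$\langle u,Th\rangle=\sum_{j\in J}\Im(B^*u)_j\,\Im(B^*h)_j . \tag{3.1}$$
Hence $T$ is symmetric, with eigenvalues in $[0,1]$. Since $T(ix_0)=ix_0$,
$$TH\subseteq H. \tag{3.2}$$

**Proposition 3.1.** *Let $x\in\mathbb C^n$, $|\alpha|=1$ and $h=\alpha x-x_0$. Then*
$$\|\alpha\mathcal F(x)-x_0\|\le2\|h\|, \tag{3.3}$$
$$\|\alpha\mathcal F(x)-x_0-Th\|\le K\|h\|^2. \tag{3.4}$$

*Proof.* Put $w=B^*h$, $z=B^*(\alpha x)=b+w$ and $\omega=\alpha\,\overline{\operatorname{sgn}(A^*x_0)}\odot\operatorname{sgn}(A^*x)$. Then $|\omega_j|=1$, $z_j=\omega_j|z_j|$ and
$$\alpha\mathcal F(x)-x_0=B\big(b\odot(\omega-\mathbf 1)\big).$$
We have
$$b_j|\omega_j-1|\le|b_j\omega_j-z_j|+|z_j-b_j|=\big|b_j-|z_j|\big|+|w_j|\le2|w_j|.$$
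Since $\|B\|=1$ and $\|w\|=\|h\|$, this gives (3.3).

Next, $(\omega_j-1)(|z_j|+\bar z_j)=z_j-\bar z_j=2i\,\Im w_j$, so
$$b_j(\omega_j-1)-i\,\Im w_j=(\omega_j-1)\Big(b_j-\frac{|z_j|+\bar z_j}2\Big). \tag{3.5}$$
For $j\in J$, the first factor on the right has modulus at most $2|w_j|/b_j=2|a_j^*h|/b_j\le K\|h\|$. The second has modulus at most $|w_j|$. Indices outside $J$ contribute nothing, and summing squares gives (3.4). ∎

## 4. Parallel AP

As in [5], define
$$\lambda_2=\max\{\|\Im(B^*u)\|:\ u\in H,\ \|u\|=1\}\le 1.$$

### 4.1. Spectral gap

Order $\mathbb Z^d$ lexicographically. This order, written $\prec$, is invariant under translation. For $p\succ q$ and $s\succ0$ with $p,\,q,\,p+s,\,q+s\in\mathcal M$, put
$$\chi_\mu(p,q,s)=\frac{\mu(p+s)\,\mu(q)}{\mu(p)\,\mu(q+s)} .$$
Call the masks *admissible* if, for every such triple,

- $\chi_\mu(p,q,s)\notin\mathbb R$ in the one-pattern case;
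- $\chi_{\mu_1}(p,q,s)\ne\chi_{\mu_2}(p,q,s)$ in the two-pattern case.

Random masks are admissible with probability one. Indeed, $p+s$ is larger than the other three points. Once all other mask values are fixed, each of the finitely many conditions therefore excludes at most two values of $\mu(p+s)$, respectively $\mu_1(p+s)$. Note that admissibility does not involve $x_0$.

**Proposition 4.1.** *Suppose the masks are admissible and $x_0$ has at least three nonzero pixels. Let $X$ be a Hermitian matrix, real in the one-pattern case, whose range lies in $\operatorname{span}_{\mathbb C}\{x_0,u\}$ for some $u\in\mathbb C^n$. If $a_j^*Xa_j=0$ for all $j$, then $X=0$.*

*Proof.* For each mask $\mu$, the hypothesis says that
$$\sum_s e^{-2\pi i\,s\cdot\xi}\sum_p\frac{\mu(p+s)}{\mu(p)}X(p+s,p)=0,\qquad\xi\in\mathcal L,$$
where $|s_l|\le M_l$ for all $l$, and $p,\,p+s\in\mathcal M$. These exponentials are orthogonal on $\mathcal L$. Hence
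$$\sum_p\frac{\mu(p+s)}{\mu(p)}X(p+s,p)=0\qquad\text{for every }s. \tag{4.1}$$

Suppose $X\neq0$. Let $s$ be the largest difference $p-q$ with $X(p,q)\ne0$. Since $X$ is Hermitian, $s\succeq0$. List the points $p$ with $X(p+s,p)\ne0$ as $p_1\prec\dots\prec p_r$.

By the maximality of $s$, we have $X(p_j+s,p_l)=0$ for $j>l$. So the submatrix $[X(p_j+s,p_l)]_{j,l\le r}$ is triangular with nonzero diagonal, and $r\le\operatorname{rank}X\le2$. Equation (4.1) rules out $r=1$. Thus $r=2$, and (4.1) reads
$$\chi_\mu(p_2,p_1,s)=-\frac{X(p_1+s,p_1)}{X(p_2+s,p_2)}\qquad\text{if }s\succ0 .$$
The right side is real in the one-pattern case, and is the same for both masks in the two-pattern case. Admissibility therefore forces $s=0$.

So $X$ is diagonal with exactly two nonzero entries. Its range is a coordinate plane, which must equal $\operatorname{span}_{\mathbb C}\{x_0,u\}$. Then $x_0$ has at most two nonzero pixels, a contradiction. ∎

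**Proposition 4.2.** *In the two-pattern case with admissible masks, $\lambda_2<1$ for every $x_0$ with at least three nonzero pixels.*

*Proof.* Otherwise some unit vector $u\in H$ has $\|\Im(B^*u)\|=1$, that is, $\Re(B^*u)=0$. The matrix $X=ux_0^*+x_0u^*$ then satisfies
$$a_j^*Xa_j=2b_j\,\Re(B^*u)_j=0\qquad\text{for all }j.$$
By Proposition 4.1, $X=0$. But $x_0^*u$ is real, so $\operatorname{tr}X^2=2\|x_0\|^2+2(x_0^*u)^2>0$. ∎

**Remark 4.3.** Three pixels are needed. If $x_0=e_p+e_q$ and $b$ has no zero entry, then $u=e_p-e_q\in H$ satisfies $\Re(B^*u)=0$, so $\lambda_2=1$.

Proposition 4.1 also applies to $X=xx^*-x_0x_0^*$ whenever $x\in\mathcal X$ and $|A^*x|=b$. It gives $x=e^{i\theta}x_0$, which is the uniqueness theorem of [10] quoted as [5, Proposition 1.1].

### 4.2. Local convergence

**Theorem 4.4 (PAP).** *For any isometric $A^*$ and all $x\in\mathbb C^n$,*
$$\operatorname{err}(\mathcal F(x))\le\big(\lambda_2^2+K\operatorname{err}(x)\big)\operatorname{err}(x). \tag{4.2}$$
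*In particular, suppose $\lambda_2<1$, $0<\epsilon<1-\lambda_2^2$ and $\operatorname{err}(x^{(1)})\le\epsilon/K$. Then the iterates $x^{(k+1)}=\mathcal F(x^{(k)})$ satisfy*
$$\operatorname{err}(x^{(k+1)})\le(\lambda_2^2+\epsilon)\operatorname{err}(x^{(k)})\qquad\text{for all }k.$$

*Proof.* Choose $\alpha$ as in (1.1), so that $h=\alpha x-x_0\in H$ and $\|h\|=\operatorname{err}(x)$. By (3.2), $Th\in H$. Taking $u=Th$ in (3.1) and using Cauchy–Schwarz gives $\|Th\|^2\le\lambda_2^2\|Th\|\,\|h\|$. Now (3.4) gives (4.2). By induction the errors stay at most $\epsilon/K$, and the second claim follows. ∎

**Remark 4.5.** If $b$ has no zero entry, the constant $\lambda_2^2$ in (4.2) cannot be lowered. By (3.1) it is then an eigenvalue of $T$ on $H$, with a unit eigenvector $h$. For small $\tau>0$ we have $\operatorname{err}(x_0+\tau h)=\tau$, while (3.4) gives $\operatorname{err}(\mathcal F(x_0+\tau h))=\lambda_2^2\tau+O(\tau^2)$.

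## 5. Real-constrained AP

Let $\mathcal X=\mathbb R^n$ or $\mathbb R^n_+$, and define
$$\tilde\lambda_2=\max\{\|\Im(B^*u)\|:\ u\in\mathbb R^n,\ \|u\|=1\}.$$
The definition in [5] also requires $u\perp x_0$. This gives the same value, because $\Im(B^*x_0)=0$.

**Proposition 5.1.** *In the one-pattern case with an admissible mask, $\tilde\lambda_2<1$ for every real $x_0$ with at least three nonzero pixels.*

*Proof.* Otherwise $\Re(B^*u)=0$ for a real unit vector $u$. As in Proposition 4.2, the matrix $X=ux_0^*+x_0u^*$ is nonzero and satisfies $a_j^*Xa_j=0$ for all $j$. Since $X$ is real, this contradicts Proposition 4.1. ∎

**Remark 5.2.** In [5], the gaps for RAP and SAP are deduced from the assertion that $\lambda_2<1$ already for one pattern [5, Proposition 6.1]. That assertion fails when $x_0$ vanishes on two opposite faces of $\mathcal M$, say those normal to the first coordinate vector $\mathbf e_1\in\mathbb Z^d$.

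To see this, extend $f=\mu\odot x_0$ by zero, and define $v$ by $\mu\odot v=f(\cdot+\mathbf e_1)+f(\cdot-\mathbf e_1)$. Then $(B^*v)(\xi)=2\cos(2\pi\xi_1)\,b(\xi)$ is real, and $v$ is not a multiple of $x_0$. So
$$u=i\big(v-\|x_0\|^{-2}\langle x_0,v\rangle x_0\big)$$
is a nonzero element of $H$ with $\Re(B^*u)=0$. This is the loss of transversality studied in [2]. Propositions 5.1 and 6.1 show that the gaps needed for RAP and SAP hold for such objects too.

**Theorem 5.3 (RAP).** *For any isometric $A^*$ and all $x\in\mathcal X$,*
$$\operatorname{err}([\mathcal F(x)]_{\mathcal X})\le\big(\tilde\lambda_2^2+K\operatorname{err}(x)\big)\operatorname{err}(x).$$
*In particular, suppose $\tilde\lambda_2<1$, $0<\epsilon<1-\tilde\lambda_2^2$, $x^{(1)}\in\mathcal X$ and $\operatorname{err}(x^{(1)})\le\epsilon/K$. Then the RAP iterates satisfy*
$$\operatorname{err}(x^{(k+1)})\le(\tilde\lambda_2^2+\epsilon)\operatorname{err}(x^{(k)})\qquad\text{for all }k.$$
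*Here the minimum defining $\operatorname{err}$ is attained at $\alpha=\pm1$, and at $\alpha=1$ if $\mathcal X=\mathbb R^n_+$.*

*Proof.* The last assertion holds because $x_0^*x$ is real, and is nonnegative if $\mathcal X=\mathbb R^n_+$. For such an $\alpha$, the vector $h=\alpha x-x_0$ is real and $\alpha[y]_{\mathcal X}=[\Re(\alpha y)]_{\mathcal X}$ for all $y$. The projection is nonexpansive and fixes $x_0$, so (3.4) gives
$$\|\alpha[\mathcal F(x)]_{\mathcal X}-x_0\|\le\|\Re(\alpha\mathcal F(x)-x_0)\|\le\|\Re(Th)\|+K\|h\|^2 .$$
For $u=\Re(Th)$, equation (3.1) gives $\|u\|^2=\langle u,Th\rangle\le\tilde\lambda_2^2\|u\|\,\|h\|$. This proves the first inequality, and the second follows by induction. ∎

## 6. Serial AP

Let $A_1^*,A_2^*$ be isometric, with associated maps $T_1,T_2$ and constants $K_1,K_2$. Define
$$\mathcal D=T_2T_1,\qquad\|\mathcal D\|_\perp=\max\{\|\mathcal Dh\|:\ h\in H,\ \|h\|=1\}.$$
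In [5], $\mathcal D$ denotes the derivative of $\mathcal F_2\circ\mathcal F_1$ at $x_0$, written in the real coordinates of $-ih$. The explicit formula there is ours in the almost sure case that the data have no zero entry. The factor $\mathbf 1_J$ in the definition of $T$ covers zero entries as well.

**Proposition 6.1.** *Let $A_l=A_{\mu_l}$, $l=1,2$, with admissible masks. Then $\|\mathcal D\|_\perp<1$ for every $x_0$ with at least three nonzero pixels.*

*Proof.* A symmetric map with eigenvalues in $[0,1]$ strictly shortens every vector that it does not fix. So if $\|T_2T_1h\|=\|h\|$ for some nonzero $h\in H$, then $T_1h=T_2h=h$. The map $T$ of the two-pattern case is $(T_1+T_2)/2$, so $Th=h$. By (3.1), $\lambda_2=1$, contrary to Proposition 4.2. ∎

**Theorem 6.2 (SAP).** *Let $K'=K_1+4K_2$. For any isometric $A_1^*,A_2^*$ and all $x\in\mathbb C^n$,*
$$\operatorname{err}\big(\mathcal F_2(\mathcal F_1(x))\big)\le\big(\|\mathcal D\|_\perp+K'\operatorname{err}(x)\big)\operatorname{err}(x).$$
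*In particular, suppose $\|\mathcal D\|_\perp<1$, $0<\epsilon<1-\|\mathcal D\|_\perp$ and $\operatorname{err}(x^{(1)})\le\epsilon/K'$. Then the SAP iterates satisfy*
$$\operatorname{err}(x^{(k+1)})\le(\|\mathcal D\|_\perp+\epsilon)\operatorname{err}(x^{(k)})\qquad\text{for all }k.$$

*Proof.* Take $h=\alpha x-x_0\in H$ as in (1.1), and put $h'=\alpha\mathcal F_1(x)-x_0$. Proposition 3.1 gives $\|h'\|\le2\|h\|$ and $\|h'-T_1h\|\le K_1\|h\|^2$. Applying (3.4) to $\mathcal F_2$ at the point $\mathcal F_1(x)$, with the same $\alpha$, we get
$$\|\alpha\mathcal F_2(\mathcal F_1(x))-x_0\|\le\|T_2h'\|+K_2\|h'\|^2\le\|T_2T_1h\|+K'\|h\|^2 .$$
This proves the first inequality, and the second follows by induction. ∎

## 7. Conclusion and discussion

The local convergence theory of [5] follows from two facts: the scalar identity (3.5) and the triangular submatrix in Proposition 4.1. Randomness is used only to meet finitely many explicit conditions on the masks, so the exceptional set of masks does not depend on the object. In the two-pattern case the second mask may even be deterministic.

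The argument gives no quantitative lower bound on $1-\lambda_2$. The radius $\epsilon/K$ depends on the weakest nonzero measurement, and we do not expect it to explain the large basins seen numerically in [5]. We make no claim about global convergence, or about the null initialization for coded patterns.

## Appendix A. Proof of Theorem 2.1

By scaling and unitary invariance, assume that the entries of $A$ have $\mathbb E|A_{jl}|^2=1$ and that $x_0=e_1$. Then $\Delta\le2$, and $\Delta=0$ if $n=1$. So we may assume $\sigma\le1/2$ and $n\ge2$.

Write $A_I^*=[y,G]$, where $y$ is the first column. The set $I$ depends only on the first column of $A^*$, so $G$ is an $m\times(n-1)$ matrix with i.i.d. complex Gaussian entries. Let $\ell$ be the least eigenvalue of $G^*G$.

By Cauchy interlacing, the second smallest eigenvalue of $A_IA_I^*$ is at least $\ell$. Expanding $x_0$ in an orthonormal eigenbasis that begins with $x_{\rm null}$ gives
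$$\|y\|^2=x_0^*A_IA_I^*x_0\ge\ell\,(1-|x_0^*x_{\rm null}|^2)=\ell\Delta/2. \tag{A.1}$$
It remains to bound $\|y\|^2$ from above and $\ell$ from below.

**Proposition A.1.** $\ \mathbb P(\|y\|^2>0.7\,\sigma m)\le(21/20)^{2(m+1)/3}\,e^{-m/30}$.

*Proof.* The quantity $\|y\|^2$ is the sum of the $m$ smallest among $N$ independent unit exponential variables. By lack of memory, the successive gaps in the ordered sample, starting from $0$, are independent exponentials with rates $N,N-1,\dots$ [19]. Hence
$$\frac{\|y\|^2}\sigma=\sum_{j=1}^mv_jE_j,\qquad v_j=\frac j{\sigma(N-m+j)}\in(0,1],$$
with independent unit exponentials $E_j$. Since $v_j$ is concave in $j$ and $m\le N/2$,
$$\sum_jv_j\le\frac{N(m+1)}{2N-m+1}\le\frac23(m+1).$$
Using $1-v/21\ge(20/21)^v$ for $v\in[0,1]$, we obtain
$$\mathbb E\exp\Big(\frac{\|y\|^2}{21\sigma}\Big)=\prod_j\Big(1-\frac{v_j}{21}\Big)^{-1}\le(21/20)^{2(m+1)/3}.$$
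Markov's inequality finishes the proof. ∎

We use the classical complex Wishart density [14], [7, Lemma 2.4]. If $G$ is $(k+\gamma)\times k$ with the above normalization, the ordered eigenvalues $0<\ell_1<\dots<\ell_k$ of $G^*G$ have density
$$Z_{k,\gamma}^{-1}\prod_j\ell_j^{\gamma}e^{-\ell_j}\prod_{j<l}(\ell_l-\ell_j)^2,\qquad Z_{k,\gamma}=\prod_{j=0}^{k-1}j!\,(j+\gamma)!. \tag{A.2}$$

**Proposition A.2.** *For $\tau>0$, $\ \mathbb P\big(\ell\le\tau m(1-\sqrt\nu)^2\big)\le(e\tau)^{m-n+2}$.*

*Proof.* Put $k=n-1$, $\gamma=m-k$ and $\kappa=\gamma+1=m-n+2$. In (A.2), bound $e^{-\ell_1}$ by $1$ and each $(\ell_l-\ell_1)^2$ by $\ell_l^2$. Integrating over $0<\ell_2<\dots<\ell_k$ gives, for $\eta>0$,
$$\mathbb P(\ell\le\eta)\le\frac{Z_{k-1,\gamma+2}}{Z_{k,\gamma}}\,\frac{\eta^{\kappa}}{\kappa}=\frac{m!}{(k-1)!\,\gamma!\,(\gamma+1)!}\,\frac{\eta^\kappa}{\kappa}=\binom m\kappa\frac{\eta^\kappa}{\kappa!}.$$
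Let $r=\sqrt\nu$, so that $m-\kappa\le mr^2$ and $\kappa\ge m(1-r^2)$. From $\ln(1/r)\le1/r-1$ and $\ln(1+r)\ge r/(1+r)$ we get
$$(m-\kappa)\ln(1/r)\le mr(1-r)\le\kappa\ln(1+r).$$
Combined with $\binom m\kappa(1-r^2)^\kappa r^{2(m-\kappa)}\le1$, this yields $\binom m\kappa\le\big(\frac{1+r}{1-r}\big)^\kappa$. Also $\kappa!\ge(\kappa/e)^\kappa\ge(m(1-r^2)/e)^\kappa$. Therefore
$$\mathbb P(\ell\le\eta)\le\Big(\frac{e\eta}{m(1-r)^2}\Big)^\kappa ,$$
which is the claim. ∎

*Proof of (i).* By (A.1), the bound (2.1) holds when $\|y\|^2\le0.7\,\sigma m$ and $\ell>0.35\,m(1-\sqrt\nu)^2$. We have $\frac23\ln\frac{21}{20}<\frac1{30}$ and $0.35e<1$. So the two propositions bound the probability of failure by $3e^{-2c_0(m-n)}$, for an absolute constant $c_0\in(0,1)$. A probability is at most its square root, so the probability of failure is also at most $2e^{-c_0(m-n)}$. ∎

*Proof of (ii).* The right side of (2.2) is at least $2(2+t)\sigma/(1-\sqrt\nu)^2$. Thus (2.2) follows from (2.1), and it holds surely if $t\sigma\ge1$. Assume $t\sigma<1$. Only the probabilities remain to be compared.

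The condition $\nu<(1+t)^{-2}$ gives $m>t^2$ and $m-n\ge mt/(1+t)$. Put $t_0=8/c_0$ and $c=4c_0/(t_0(1+t_0))$.

If $t\le t_0$, then $\sigma(\ln\sigma^{-1})^2\le4/e^2$ gives
$$Q\ge2e^{-ct^2m/4}\ge2e^{-c_0mt/(1+t)}\ge2e^{-c_0(m-n)} .$$

If $t>t_0$, then $m-n\ge m/2$, $m>t_0^2$ and $\sigma<1/t_0$. Hence
$$2e^{-c_0(m-n)}\le2e^{-4m/t_0}\le e^{-2m/t_0}\le e^{-2\sigma m}\le\exp\big(-2\lfloor m\epsilon\rfloor^2/N\big).$$

In both cases the probability of failure in (i) is at most the one allowed in (ii). ∎
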